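# When the total-value greedy heuristic solves the integer knapsack problem

Claude

*Autonomous unpublished manuscript*

For a list of items with positive integer weights and values, we ask whether a greedy heuristic solves the integer knapsack problem at every capacity. For the total-value greedy heuristic, with ties resolved in favor of the lighter choice, this is shown to be equivalent to an explicit system of inequalities. The size of the system is a polynomial, of high degree, in the number of items. The least capacity at which the heuristic fails can therefore be found in polynomial time. The same holds for the density-ordered heuristic. In contrast, it is coNP-complete to decide whether the better of the two solutions is optimal at every capacity.

*knapsack problem; greedy heuristic; optimality conditions; computational complexity*

## 1. Introduction

Two greedy rules are commonly considered for the integer knapsack problem. The density-ordered heuristic prefers the item with the greatest value per unit of weight. The total-value heuristic of Kohli and Krishnamurti [6] prefers the item whose copies can contribute the most value to the remaining capacity. The worst-case performance ratios are $1/2$ for the first rule, $0.5913\ldots$ for the second [6], and $2/3$ for the better of the two solutions [7]. Iyer [5] compares the rules and their combination computationally.

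Much is known about when the density-ordered heuristic is optimal at every capacity. Magazine, Nemhauser and Trotter [10] gave recursive conditions, which were developed further by Hu and Lenard [3] and Vizvári [12]. For the change-making problem, Kozen and Zaks [8] showed that the least counterexample is smaller than the sum of the two largest coins, and Pearson [11] showed how to find it in polynomial time. Kohli and Krishnamurti [6] closed their paper by asking for optimality conditions for the total-value heuristic, and for the combination of the two heuristics. To our knowledge, the complexity of neither question has been determined.

This paper settles both. For the total-value heuristic, with ties resolved toward the lighter choice, we construct a set of test capacities that contains the least failure, if there is one (Theorem 6). Its size is polynomial in the number of items. Thus optimality at all capacities up to a given bound can be decided in polynomial time, although deciding optimality at one given capacity is coNP-complete.¹ For the combination, we show that optimality at all capacities is coNP-complete (Theorem 8). Unless NP = coNP, it has no necessary and sufficient conditions that can be verified in polynomial time.

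The main difficulty is that the total-value ordering depends on the capacity. The preferred item can change exponentially many times before the first failure, and the location of that failure can depend on a sieve problem. Our proof adapts Pearson's argument to search between two consecutive changes. It then determines the structure of the items that remain competitive in large numbers, and applies Iwaniec's bound [4] for Jacobsthal's sieve problem.

¹ The analogous fact for change-making is in [8]. Given $a_1,\dots,a_p$, none dividing $C$, take items with (weight, value) equal to $(a_i,2a_i)$ and $(C,2C-1)$. At capacity $C$ the heuristic selects the last item. This is suboptimal exactly when $C$ is a nonnegative integer combination of the $a_i$, which is NP-complete to decide [9].

## 2. Optimality of the total-value greedy heuristic

There are $n$ items. Item $i$ has positive integer weight $w_i$, positive integer value $v_i$ and density $v_i/w_i$. A *packing* is a multiset of items. Let $Z(C)$ be the greatest value of a packing of weight at most $C$, where $C\ge0$ is an integer. The function $Z$ is nondecreasing and superadditive.

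A packing of weight $C$ is *optimal* if its value is $Z(C)$. It is *tight* if, in addition, no lighter packing has that value. Every part of an optimal (tight) packing is optimal (tight).

The *batch* $m\cdot i$ consists of $m\ge1$ units of item $i$. One batch *dominates* another if it is no heavier, no less valuable, and strictly better in one of these respects. An undominated batch is *leading*. The *breakpoints* are $0$ and the weights of the leading batches. Let $\beta(C)$ be the greatest breakpoint not exceeding $C$, and let
$$g(C)=\max_i v_i\lfloor C/w_i\rfloor .$$

At capacity $C$, the heuristic selects a batch of value $g(C)$. We resolve ties toward the lightest batch, which has weight $\beta(C)$. The heuristic's value therefore satisfies $T(C)=g(C)+T(C-\beta(C))$, with $T(C)=0$ if no item fits.² It takes at most $n$ steps, because a selected item never fits again.

If $v_j\lfloor w_i/w_j\rfloor\ge v_i$ for some $j\ne i$, deleting item $i$ changes none of $Z$, $g$ and $T$. We make such deletions one at a time until none is possible. The weights are then distinct, and each single unit is a leading batch.

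Let $C^*$ be the least capacity with $T(C^*)<Z(C^*)$. The lemmas that mention $C^*$ assume that it exists. By its definition,
$$Z(C)=g(C)+Z(C-\beta(C))\qquad\text{for } C<C^*, \tag{1}$$
$$Z(C^*)>g(C^*)+Z(C^*-\beta(C^*)). \tag{2}$$
In particular, every leading batch of weight less than $C^*$ is optimal.

² This rule is the most favorable one. If any tie-breaking rule is optimal at all capacities up to $B$, then $Z(C)\le g(C)+Z(C-\beta(C))$ for $C\le B$, and induction gives $T(C)=Z(C)$ for $C\le B$.

Lemma 1 locates $C^*$ when $\beta(C^*)$ is known. Lemma 2 collects three arithmetic facts. Lemmas 3 and 4 show that an optimal batch with many units forces $Z$ to be periodic. Lemma 5 uses this to restrict $\beta(C^*)$ to polynomially many possibilities.

For a capacity $B$, let $\mathcal N(B)$ consist of $B$ and the numbers
$$B+\big((-r)\bmod w_j\big).$$
Here $j$ is any item, and $r$ is any remaining capacity (the first and last included) that occurs when the heuristic is run at $B-w_i$, for some $i$ with $w_i\le B$. Thus $|\mathcal N(B)|=O(n^3)$. The next proof adapts Pearson's comparison of two greedy solutions [11].

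**Lemma 1.** $C^*\in\mathcal N(\beta(C^*))$.

**Proof.** Let $B=\beta(C^*)$ and suppose that $s=C^*-B>0$. Consider any packing that attains $Z(C^*)$ within capacity $C^*$. Its weight is exactly $C^*$, since otherwise $Z(C^*)=Z(C^*-1)=g(B)+Z(s-1)$, contrary to (2). Each of its items is heavier than $s$, since $w_i\le s$ would give
$$Z(C^*)=v_i+g(B)+Z(s-w_i)\le g(B)+Z(s).$$

Fix an item $i$ of such a packing. As $w_i$ is a breakpoint, $w_i\le B$. The heuristic's packing at $C^*-w_i$, together with $i$, attains $Z(C^*)$. It therefore fills its capacity exactly and uses only items heavier than $s$.

Run the heuristic at $B-w_i$ and at $C^*-w_i$ in parallel. While the batch chosen in the second run fits in the first, the runs choose the same weight, and their remaining capacities are $r$ and $r+s$. The second run ends at $0$, so it eventually chooses a batch $m\cdot j$ with $r<mw_j\le r+s$. The capacity left is less than $s$ and must be filled exactly by items heavier than $s$, so it is $0$. Hence $r+s=mw_j$ with $s<w_j$, which gives $s=(-r)\bmod w_j$. $\square$

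Iwaniec [4] proved that a run of consecutive integers, each divisible by one of $r\ge2$ arbitrarily chosen primes, has length $O(r^2\log^2r)$, with an absolute implied constant. By this and Chebyshev's estimate for the number of primes, there is an absolute integer constant $c_0\ge100$ such that
$$Q=c_0n^3$$
has the following two properties:

- Given at most $n$ primes, any $Q$ consecutive integers include one divisible by none of them.
- The interval $(2n^3,Q]$ contains more than $n^2+n$ primes.

**Lemma 2.**

(a) *Suppose that an arithmetic progression of integers, with positive difference, has a term divisible by none of at most $n$ given positive integers. Then any $Q$ consecutive terms include such a term.*

(b) *Let $j,j'$ be positive integers, let $k,k'$ be integers, and let $x,z,\varepsilon>0$. If $|jx-kz|<\varepsilon$, $|j'x-k'z|<\varepsilon$ and $(j+j')\varepsilon\le z$, then $k/j=k'/j'$. In particular, $j$ divides $k$ if $j$ and $j'$ are distinct primes.*

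(c) *Let $0<x<y<(n+1)x$ and $0<\varepsilon\le x/(12n^2Q)$. Let $S$ be a set of at most $n$ numbers, each at least $x$. Suppose that every number $iy+jx\le2Qx$, with integers $i\ge1$ and $j\ge0$, differs by less than $\varepsilon$ from a multiple of a member of $S$. Then $S$ has a member less than $x+3\varepsilon$, and $y$ is within $5n\varepsilon$ of a multiple of $x$.*

**Proof.** (a) Write the terms as $u(x+jy)$ with $\gcd(x,y)=1$. No given integer $\mu$ divides $u$, so we may choose a prime $p_\mu$ dividing $\mu/\gcd(\mu,u)$. If $\mu$ divides the $j$th term, then $p_\mu\mid x+jy$. This is impossible when $p_\mu\mid y$. For the other primes it is equivalent to $p_\mu\mid j-j_0$, where one $j_0$ serves for all of them by the Chinese remainder theorem. The first property of $Q$ now applies.

(b) We have $|j'k-jk'|z<(j+j')\varepsilon\le z$.

(c) Among the numbers $y+jx$ with $0\le j\le n$, two are near multiples of the same $z\in S$. Say that $y+jx$ is near $kz$ and $y+j'x$ is near $(k+\kappa)z$, where $j<j'$. Since $z\ge x$, we have $1\le\kappa\le n$ and $0\le k\le2n$. Moreover,
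$$|\kappa(y+jx)-k(j'-j)x|<\kappa\varepsilon+2k\varepsilon .$$
Divide by $\kappa$ and reduce the resulting fraction. This gives coprime positive integers $A$ and $H$, with $H\le n$, such that $|y-Au|<5n\varepsilon$ for $u=x/H$. Also $A\le n(n+1)$, so $AH\le2n^3$.

Every prime $p\in(2n^3,Q]$ can be written as $iA+jH$ with $1\le i\le H$ and $j\ge0$. Then $iy+jx$ is within $5n^2\varepsilon$ of $pu$, and is at most $2Qx$. Hence $|pu-k_pz_p|<6n^2\varepsilon$ for some $z_p\in S$ and some integer $k_p\ge1$. Two primes have the same $z_p$, and for these (b) gives $p\mid k_p$. Thus $z_p<u+3\varepsilon$. Since $z_p\ge x$, this forces $H=1$, and both assertions follow. $\square$

Call an item a *record* if it is strictly denser than every lighter item. Call item $e$ *simple* if $v_e>Z(s)+Z(w_e-s)$ for all $0<s<w_e$. Every record is simple.

**Lemma 3.** *Let $q\cdot a$ be an optimal batch with $qw_a<C^*$ and $q\ge2Q^3$. Then no record has weight in $\big(Q^2w_a,\ (q-Q^3)w_a\big]$.*

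**Proof.** Put $W=Q^2w_a$ and $\varepsilon=2w_a$. Since $g(kw_a)=kv_a$ for $k\le q$, each interval $((k-1)w_a,kw_a]$ with $1\le k\le q$ contains a breakpoint. Hence $C-\beta(C)<\varepsilon$ for $C\le qw_a$.

Suppose the lemma fails. Starting from the lightest record heavier than $W$, descend through the records until two consecutive weights $x<y$ satisfy $y\ge(1+1/n)x$. Such a pair exists because $(1+1/n)^n<3$ and the lightest record weighs at most $w_a$. The same inequality shows that
$$x\le W,\qquad W/3<y\le(q-Q^3)w_a .$$
Let $\rho$ be the density of the record of weight $x$, and let $S$ be the set of item weights that are at least $y$. Every item lighter than $y$ has density at most $\rho$.

Let $C=iy+jx\le qw_a$, with $i\ge1$ and $j\ge0$. Then $Z(C)>\rho C$. On the other hand, $Z(C-\beta(C))\le\rho\,(C-\beta(C))$, because $\varepsilon<y$. By (1), the leading batch at $\beta(C)$ has density greater than $\rho$. So $(C-\varepsilon,C]$ contains a multiple of a member of $S$.

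Apply this to $C=y+jx_0$ for $0\le j\le n$, where $x_0<x+\varepsilon$ is the least multiple of $x$ that is at least $\varepsilon$. These capacities are at most $qw_a$. The $n+1$ intervals are disjoint, and two of them contain multiples of the same member of $S$. Thus $y<nx+(n+1)\varepsilon$. It follows that $x>W/(4n)\ge12n^2Q\varepsilon$ and $y<(n+1)x$.

Since $2Qx\le qw_a$, Lemma 2(c) gives a member of $S$ less than $x+3\varepsilon$. But every member is at least $y\ge x+x/n>x+3\varepsilon$. $\square$

**Lemma 4.** *Let $\Lambda\le C^*$, and let $d$ be the heaviest record of weight at most $\Lambda$. Write $w=w_d$ and $V=v_d$, and suppose that $M=\lfloor\Lambda/w\rfloor\ge Q^2$. Call $C$* regular *if*
$$Z(C)=\lfloor C/w\rfloor V+Z(C\bmod w).$$
*If some $C\le\Lambda$ is irregular, then the least such $C$ is at least $(M-n)w$ and is the weight of a simple item.*

**Proof.** Let $\rho=V/w$. Define the *loss* of a capacity by $L(C)=\rho C-Z(C)$, and the loss of an item by $\delta_t=\rho w_t-v_t$. On $[0,\Lambda]$ the function $L$ is nonnegative and subadditive. It vanishes at multiples of $w$, which are breakpoints, and $L(r)>0$ for $0<r<w$. A capacity $C$ is irregular exactly when $L(C)<L(C\bmod w)$. Equation (1) becomes
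$$L(C)=L(\beta(C))+L(C-\beta(C)). \tag{3}$$

Call $[Nw,(N+1)w)$ *level* $N$. Suppose that a level $N_0\le M-n-1$ contains an irregular capacity. Since $L(C+w)\le L(C)$, so does each level $N$ with $N_0\le N\le N_0+n$. Choose in each an irregular capacity $C_N$ of least loss. Then $L(C_N)$ is nonincreasing in $N$.

The breakpoint $\beta(C_N)$ lies in level $N$. If it were regular, (3) and subadditivity would make $C_N$ regular. So it is irregular, and the choice of $C_N$ forces $L(C_N-\beta(C_N))=0$. Hence $C_N$ is itself a breakpoint.

Two of these $n+1$ breakpoints belong to batches of the same item $t$. The larger batch has no greater loss, so $\delta_t=0$. Also $w<w_t<(n+1)w$, and $w\nmid w_t$ because multiples of $w$ are regular. Every capacity $iw_t+jw\le2Qw$ has loss $0$. By (3), it is a multiple of the weight of an item of loss $0$, and such an item weighs at least $w$. Lemma 2(c), with $x=w$, $y=w_t$ and $\varepsilon$ arbitrarily small, gives $w\mid w_t$. This is a contradiction.

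Thus the least irregular capacity $C_0$ is at least $(M-n)w\ge2w$. Suppose that $Z(C_0)=Z(s)+Z(C_0-s)$ for some $0<s<C_0$. Let $r_1$ and $r_2$ be the residues of $s$ and $C_0-s$ modulo $w$. The capacities $s$, $C_0-s$ and $r_1+r_2$ are regular, so
$$L(C_0)=L(r_1)+L(r_2)\ge L(r_1+r_2)=L(C_0\bmod w),$$
a contradiction. No such $s$ exists, so $Z(C_0)$ is attained by one unit of a simple item of weight $C_0$. $\square$

We now define the batches that need to be examined. The *centers* of an item $b$ are the numbers
$$\frac{w_t}{w_b},\qquad \frac{c\,w_t}{\alpha_tw_b-\alpha_bw_t},\qquad \frac{c\,v_t}{\alpha_tv_b-\alpha_bv_t}. \tag{4}$$
Here $t$ and $d$ range over all items, $\alpha_i=\lfloor w_i/w_d\rfloor$, and $c$ ranges over $1,\dots,Q^2$. Fractions with denominator $0$ are omitted. Put $K=Q^{20}$. A batch $m\cdot b$ is *listed* if $m$ differs by at most $K$ from a center of $b$.

**Lemma 5.** *At least one of $\beta(C^*-1)$ and $\beta(C^*)$ is the weight of a listed batch.*

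**Proof.** Both numbers are positive, because the heuristic is optimal up to the weight of the lightest item. Let $q\cdot a$ and $m\cdot b$ be leading batches of weights $\beta(C^*-1)$ and $\beta(C^*)$, and suppose that neither is listed. Since $1$ is a center of every item, $q,m>K$. Also $qw_a<C^*\le(q+1)w_a$.

Ignore the items heavier than $C^*$. By the first family in (4), all the others weigh less than $(q-K)w_a$. Take $\Lambda=C^*$, and use the notation $d,w,V,\rho,M,\delta_t$ of Lemma 4 and its proof. Lemma 3 gives $w\le Q^2w_a$. Hence $M\ge Q^{18}$, and no item has weight in $[(M-n)w,C^*]$. By Lemma 4, every capacity up to $C^*$ is regular.

Write $w_t=\alpha_tw+r_t$ with $0\le r_t<w$. A single unit of $t$ is leading, hence optimal, so
$$v_t=\alpha_tV+Z(r_t).$$
For $t\ne d$, the preliminary deletions ensure that $Z(r_t)>0$, and so $\delta_t=L(r_t)>0$.

Regularity and (2) show that $\beta(C^*)\ne Mw$. Thus $Mw<mw_b<(M+1)w$ and $mv_b>MV$. Consequently $b\ne d$, and
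$$m\delta_b<V,\qquad v_b/w_b>\rho\,(1-Q^{-18}). \tag{5}$$
We establish five facts and then distinguish two cases.

*(i) If $e$ is simple and lighter than $d$, then $g(Nw+w_e)=NV$ for all but at most $n$ levels $N<M$.*

Let $\beta(Nw+w_e)=Nw+s$. By (1) and regularity, $v_e=Z(s)+Z(w_e-s)$, so $s=0$ or $s=w_e$. In the second case the leading batch has total loss exactly $\delta_e>0$. Each item has at most one batch with this loss.

*(ii) Every tight batch $k\cdot t$ satisfies $kr_t\le n(n+1)w$.*

Replace each unit of $t$ by $\alpha_t$ units of $d$ and a best packing for capacity $r_t$. Then repeatedly replace any nonsimple item $e$ by best packings for capacities $s$ and $w_e-s$ whose total value is at least $v_e$. By tightness, these replacements preserve weight and value. We obtain a tight packing in which simple items lighter than $d$ have total weight $kr_t$.

If $kr_t>n(n+1)w$, the units of one such item $e$ weigh more than $(n+1)w$. For each $N=0,\dots,n$, the batch of $e$ with weight in $(Nw,Nw+w_e]$ is then tight, so its value exceeds $NV$. This contradicts (i).

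Call a positive breakpoint *tight* if its leading batch is tight. Call a breakpoint $B$ in level $N$ *full* if $Z(B)=NV+Z(w-1)$.

*(iii) Every breakpoint $B$ with $0<B<Mw$ is full, or is tight, or is immediately followed by a tight breakpoint in the same level.*

If $B$ is not full, the least $C>B$ with $Z(C)>Z(B)$ lies in the same level. The heuristic's packing at $C$ is tight, and so is its first batch. That batch has weight $B$ or $C$, since there is no breakpoint strictly between them.

*(iv) Every item of weight at most $w/Q$ has density at most $\rho\,(1-Q^{-2})$.*

By (ii), no item lighter than $d$ has a tight batch of weight $Qw$ or more. Every other item has at most one batch in level $Q$. By (iii), this level contains at most $2n+1\le3n$ breakpoints. So there are consecutive breakpoints $B<B'\le(Q+1)w$ with $B'-B\ge w/(3n)$. If $w_t\le w/Q$, then
$$\frac{v_t}{w_t}\Big(B+\frac{w}{6n}\Big)\le\frac{v_t}{w_t}(B'-w_t)\le g(B'-1)\le\rho B .$$
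Hence $v_t/w_t\le\rho\big(1-\frac1{6n(Q+1)}\big)\le\rho\,(1-Q^{-2})$.

*(v) There are at most $n$ integers $\mu_t\ge2$, none dividing $m$, such that $j\cdot b$ is leading whenever $1\le j\le Q^9$ and no $\mu_t$ divides $j$.*

Suppose that $k\cdot t$ dominates $j\cdot b$, where $j\le Q^9$. Then $t$ is at least as dense as $b$, so (5) and (iv) give $w_t>w/Q$. Moreover,
$$0\le jw_b-kw_t\le jw_b-jv_b/\rho=j\delta_b/\rho<w/Q^{11}.$$
By Lemma 2(b), all such pairs for a fixed $t$ have the same ratio $k/j$. Let $\mu_t$ be its denominator in lowest terms. Then $\mu_t$ divides each such $j$, and $\mu_t\cdot b$ is dominated by a batch of $t$. As $m\cdot b$ is leading, $\mu_t\nmid m$. In particular $\mu_t\ge2$.

The batches $j\cdot b$ with $j\le Q^9$ weigh less than $Mw/2$, since $m>K$. Also $w_b>w/Q$, by (5) and (iv).

*Case 1. Some simple item $e$ has $w/Q^4<w_e<w$.*

We count the tight breakpoints in levels $Q,\dots,M-1$ that are not multiples of $w$. Let $k\cdot t$ be the batch at one of them. By (ii), $\alpha_t\ge1$. Suppose that $k\ge n+1$. If $(n+1)r_t\le w_e$, then
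$$g(j\alpha_tw+w_e)\ge jv_t>j\alpha_tV\qquad(j=1,\dots,n+1),$$
contrary to (i). So $r_t>w/((n+1)Q^4)$, and (ii) gives $k\le n(n+1)^2Q^4$. There are thus at most $4n^4Q^4$ such breakpoints.

Call $j\le Q^9$ *exceptional* if $j\cdot b$ is leading and its weight is not full. The weight of a leading batch of $b$ is not a multiple of $w$, because $\delta_b>0$. It exceeds $Qw$ when $j\ge Q^2$. By (iii), the number of exceptional $j$ is at most $Q^2+8n^4Q^4<Q^6$.

If $j\cdot b$ is leading and $j\le Q^9$ is not exceptional, then
$$jv_b\equiv Z(w-1)\pmod V. \tag{6}$$
Divide $1,\dots,2Q^7$ into $Q^6$ blocks of length $2Q$. One block contains no exceptional $j$. By (v) and Lemma 2(a), it contains two solutions of (6). Their difference $\kappa$ satisfies $0<\kappa<2Q$ and $\kappa v_b\equiv0\pmod V$.

Now apply Lemma 2(a) to the progression $j\equiv m\pmod\kappa$, whose term $m$ is divisible by no $\mu_t$. Its first $Q^7$ positive terms are at most $Q^9$, and at least $Q^6$ of them give leading batches. One of these satisfies (6), so $mv_b\equiv Z(w-1)\pmod V$. But
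$$MV<mv_b\le Z(C^*)\le MV+Z(w-1)<(M+1)V .$$
Therefore $mv_b=Z(C^*)$, contrary to (2).

*Case 2. Every simple item lighter than $d$ weighs at most $w/Q^4$.*

Since $Z(r_b)>0$, some item is lighter than $d$. Let $d'$ be the record preceding $d$, with weight $w'$, value $V'$ and density $\rho'$. Then $w'\le w/Q^4$, and (iv) gives $\rho'\le\rho\,(1-Q^{-2})$.

Apply Lemma 4 with $\Lambda=w-1$. An irregular capacity would yield a simple item of weight between $w/2$ and $w$, which is excluded. Hence
$$Z(r)=\lfloor r/w'\rfloor V'+Z(r\bmod w')\qquad(0\le r<w). \tag{7}$$
In this range $Z(r)\le\rho'r$, with equality exactly when $w'\mid r$. In particular $\delta_b\ge\rho r_b/Q^2$. By (5), $mr_b<Q^2w$. Also by (5), $b$ is denser than $d'$, so $\alpha_b\ge1$.

*First, $w'$ divides $r_b$.* Suppose not. By (v), the batch $j\cdot b$ is leading for more than $n^2$ primes $j\le Q$. For each of them $jr_b<w/2$, and optimality gives $Z(jr_b)=jZ(r_b)<\rho'jr_b$. So $w'\nmid jr_b$. Let
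$$Y=j\alpha_bw+w'\lceil jr_b/w'\rceil ,$$
which lies in the same level as $jw_b$. By (1) and the equality condition following (7), $Y-\beta(Y)$ is a multiple of $w'$. It is less than $w'$, so $Y$ is a breakpoint.

Let $X$ be the breakpoint preceding $Y$. Then $jw_b\le X<Y<jw_b+w'$, and $X\bmod w$ is not a multiple of $w'$. Thus
$$g(Y)-g(X)>\rho'(Y-X). \tag{8}$$
The leading batches at $X$ and $Y$ have value at least $jv_b$ and weight less than $jw_b(1+Q^{-4})$. By (5) they are denser than $d'$, so their items weigh at least $w$.

Two of the primes yield the same ordered pair of items. For either of these primes $j$, Lemma 2(b) with $\varepsilon=w'$ shows that $j$ divides the number of units in both batches. Combine the fraction $(j-1)/j$ of the batch at $X$ with the fraction $1/j$ of the batch at $Y$. This packing has weight $X+\theta<Y$, where $\theta=(Y-X)/j$. By (8), its value exceeds $g(X)+\rho'\theta\ge g(X)+Z(\theta)$. This contradicts (1) at $X+\theta$.

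*Second, every optimal batch $k\cdot t$ has $kr_t<w$.* Its value is at most $k\alpha_tV+\rho'kr_t$. If $kr_t\ge w$, one unit of $d$ and a batch of $d'$ show that
$$Z(kr_t)\ge V+\rho'(kr_t-w)-V'>\rho'kr_t ,$$
because $V-\rho'w\ge V/Q^2>V'$. So the batch is not optimal.

Now let $c=\lfloor mr_b/w\rfloor<Q^2$. If $c=0$, then $M=m\alpha_b$. Since $w'\mid r_b$, regularity and (7) would give $Z(C^*)=mv_b+Z(C^*-mw_b)$, contrary to (2). So $c\ge1$.

The number $cw/r_b$ is a center of $b$, obtained by taking $t=d$ in the second family of (4). It is at most $m$, and $m\cdot b$ is not listed. Hence $\lfloor jr_b/w\rfloor=c$ for all $j$ with $m-Q\le j<m$.

Fix such a $j$, and let $k\cdot t$ be the leading batch at $\beta(jw_b)$. It is optimal and lies in level $j\alpha_b+c$. As $kr_t<w$, we have $k\alpha_t=j\alpha_b+c$. This batch is no heavier and no less valuable than $j\cdot b$, so
$$j(\alpha_tw_b-\alpha_bw_t)-cw_t\ge0,\qquad cv_t-j(\alpha_tv_b-\alpha_bv_t)\ge0 .$$
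The left sides are nonzero affine functions of $j$, and their roots, if any, are centers of $b$. No center lies in $[m-Q,m]$, so both inequalities hold strictly at $j=m$. If $\alpha_t$ divided $m\alpha_b+c$, a batch of $t$ would therefore dominate $m\cdot b$.

Thus each of the $Q$ terms $j\alpha_b+c$ with $m-Q\le j<m$ is divisible by one of at most $n$ integers $\alpha_t$, none of which divides $m\alpha_b+c$. This contradicts Lemma 2(a). $\square$

Let $\mathcal T$ be the union of the sets $\mathcal N(B)$, where $B$ is the weight of a listed batch or the first breakpoint above such a weight.

**Theorem 6.** *Let the weights and values be positive integers, and let ties be resolved toward the lightest batch. The total-value greedy heuristic is optimal at every capacity if and only if*
$$T(C)\ge v_i+T(C-w_i)\qquad\text{for all } C\in\mathcal T \text{ and all } i \text{ with } w_i\le C. \tag{9}$$
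*If (9) fails, the least $C\in\mathcal T$ that violates it is the least capacity at which the heuristic is not optimal. The test requires a number of arithmetic operations, including integer divisions, that is polynomial in $n$ alone, on numbers of polynomial length.*

**Proof.** A violation of (9) at $C$ exhibits a packing better than the heuristic's, so $C^*$ exists and $C^*\le C$.

Conversely, suppose that $C^*$ exists. The breakpoint $\beta(C^*)$ is either $\beta(C^*-1)$ or the next breakpoint, so Lemmas 5 and 1 give $C^*\in\mathcal T$. For an item $i$ in a best packing at $C^*$,
$$T(C^*)<Z(C^*)=v_i+Z(C^*-w_i)=v_i+T(C^*-w_i).$$
So $C^*$ violates (9).

There are $O(n^3Q^2K)$ listed batches. The first breakpoint above a capacity $X$ is $\min_i w_i(\lfloor g(X)/v_i\rfloor+1)$. Each $\mathcal N(B)$ has $O(n^3)$ members, and testing one member takes $O(n^3)$ operations. The total is $O(n^9Q^{22})=O(n^{75})$. $\square$

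The example in Table 1 shows that large batches and the sieve both occur in the problem itself. Let $\mu_1,\dots,\mu_p\ge2$ be integers, and let the integer $A$ be sufficiently large in terms of them. Let $N^*$ be the least integer that is at least $3A+2$ and is divisible by no $\mu_t$. We claim that
$$C^*=(N^*-1)(4A+2).$$

**Table 1.** Items whose first failure solves a sieve problem

| Item | Weight | Value |
|---|---|---|
| $u$ | $1$ | $1$ |
| $d$ | $4A$ | $6A$ |
| $b_i$, for $1\le2^i<4A$ | $4A+2^i$ | $6A+2^i$ |
| $e_t$, for $1\le t\le p$ | $4A\mu_t+1$ | $6A\mu_t+1$ |

Here $Z(C)=6A\lfloor C/(4A)\rfloor+(C\bmod4A)$. Each batch is equivalent to some units of $d$ and $k$ units of $u$. Call it *short* if $k<4A$. Selecting a short leading batch loses nothing, and no other batch is optimal. So $C^*$ is the least weight of a batch that is neither short nor dominated by a short batch.

A batch that is not short is dominated by a batch of $d$ unless $6A<k<8A$. In that case let $N$ be its level. A short batch with $k'$ units of $u$ dominates it exactly when it lies in level $N$ and $k-6A\le k'\le k-4A$. If $N\le k-4A$, some $N\cdot b_i$ does so, because $k-4A>2(k-6A)$.

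For $N\le4A$, this leaves only the batches $(N-1)\cdot b_1$ with $N\ge3A+2$. Among short batches, only those of the items $e_t$ can dominate these. For $N\le N^*$ and $A$ large, a batch of $e_t$ does so exactly when $\mu_t\mid N$. This proves the claim.

With $p=0$ there are $O(\log A)$ items, each of weight less than $8A$. The first wrong selection has $3A+1$ units, and $C^*$ is quadratic in the largest weight. The linear bound of [8] for change-making therefore does not carry over.

## 3. Optimality of the combined heuristic

Let $D(C)$ be the value obtained by the density-ordered heuristic, with ties resolved toward the lighter item. This heuristic repeatedly packs the heaviest record that fits. The following statement is essentially Pearson's theorem [11] with arbitrary values, and is included for comparison.

**Proposition 7.** *The least capacity with $D(C)<Z(C)$, or the fact that there is none, can be found in polynomial time.*

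**Proof.** Let $C$ be that capacity, and let $B$ be the weight of the heaviest record that fits in it. Repeat the proof of Lemma 1, with single records in place of leading batches. There are two changes.

First, the item $i$ may be heavier than $B$. Then $C-w_i<s$, so $i$ is the only unit in the packing and $C=w_i$. Second, when the two runs separate, $r$ is less than the weight of every record packed so far. So $r$ is the initial capacity or a capacity left when the heuristic finishes with an item, and there are at most $n+1$ of these.

There are at most $n$ choices of $B$. We thus obtain $O(n^4)$ capacities, on which (9) is tested with $D$ in place of $T$. $\square$

Each heuristic can thus be tested separately. The difficulty with their combination is that they can pass through different remaining capacities while both are still on course for an optimal solution. The difference between these capacities can encode a subset sum.

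**Theorem 8.** *Given items with positive integer weights and values, it is coNP-complete to decide whether $\max\{D(C),T(C)\}=Z(C)$ for every capacity $C$. The hardness holds under any tie-breaking rules.*

**Proof.** *(i) Membership in coNP.*

Let $d$ be a densest item and $\rho$ its density. Let $P$ be the product of the weights, and let $C_0=v_{\max}w_{\max}^2$. We show that each of $Z$, $D$ and $T$ increases by $\rho P$ when a capacity $C\ge C_0$ is increased by $P$.

For $D$ this is immediate. For $Z$ it is the periodicity property of Gilmore and Gomory [2]. Indeed, any $w_d$ units contain a nonempty subset whose weight is a multiple of $w_d$, so some best packing has fewer than $w_d$ units other than $d$. This gives $Z(C+w_d)=Z(C)+v_d$ for $C\ge w_{\max}^2$.

For $T$, a less dense item has density at most $\rho-w_{\max}^{-2}$. Its total value is then at most $\rho C-v_{\max}<v_d\lfloor C/w_d\rfloor$. So the first batch has density $\rho$, and it leaves the same remainder at $C$ and at $C+P$.

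If both heuristics fail at some capacity, they therefore both fail at one below $C_0+P$. That capacity and a better packing form a certificate of polynomial length.

*(ii) Hardness.*

We reduce from Subset Sum [1]. Given positive integers $c_1,\dots,c_p$ with sum $S$, and a target $\tau$ with $0<\tau\le S$, put
$$J=2S+3,\qquad W=3J+3,$$
and take the items in Table 2.

**Table 2.** Items for the reduction

| Item | Weight | Value |
|---|---|---|
| $1$ | $2$ | $6$ |
| $2$ | $3$ | $12$ |
| $3$ | $3(J-\tau)+2$ | $12(J-\tau)+1$ |
| $4$ | $3J+1$ | $12J+5$ |
| $5$ | $3J+2$ | $12J+6$ |
| $d_k$, for $1\le k\le p+1$ | $2^{k-1}W$ | $3\cdot5^kW$ |
| $e_k$, for $1\le k\le p$ | $2^{k-1}W+3c_k$ | $3\cdot5^kW+12c_k$ |

The records are items $1$, $2$, $4$ and the $d_k$. Every other item is strictly less dense than a lighter one. In computing $Z$, items $3$ and $5$ can be replaced by units of items $1$ and $2$, and $e_k$ can be replaced by $d_k$ and $c_k$ units of item $2$. Two units of item $1$ can be replaced by one unit of item $2$.

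It follows that $D(r)=Z(r)$ for $r\le3J+1$, whereas
$$D(W-1)=12J+5<12J+6=Z(W-1).$$

Each $d_k$ is more than twice as dense as every lighter item. Whenever $d_k$ fits, its largest batch fills more than half the capacity, so it is worth more than any packing of lighter items. Hence $Z$, like $D$, is obtained by repeatedly packing the heaviest $d_k$ that fits, and then packing the capacity $C\bmod W$. The density-ordered heuristic therefore fails exactly at the capacities
$$C=W\sum_{k=1}^{p+1}2^{k-1}x_k+W-1,\qquad x_1,\dots,x_p\in\{0,1\},\quad x_{p+1}\in\{0,1,2,\dots\} .$$

At such a capacity, the total-value heuristic first takes $x_{p+1}$ units of $d_{p+1}$. Then, for $k=p,\dots,1$, it takes one unit of $e_k$ whenever $x_k=1$. This item fits because $3S\le W-1$, and it is more valuable than $d_k$ and than every batch of lighter items that fits. Put
$$\sigma=\sum_{k\le p}c_kx_k,\qquad j=J-\sigma\ge S+3 .$$
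The remaining capacity is $3j+2$, and the value collected so far is $Z(C)-(12j+6)$.

If $\sigma=0$, the heuristic takes item $5$ and is optimal. If $\sigma>0$, items $4$ and $5$ do not fit. Item $2$ offers total value $12j$, and item $1$ offers at most $9j+6<12j$. Item $3$ fits only if $\sigma\le\tau$, and then only once. It offers less than $12j$ if $\sigma<\tau$, and $12j+1$ if $\sigma=\tau$.

So if $0<\sigma\ne\tau$, the heuristic takes $j$ units of item $2$ and then item $1$, and is optimal. If $\sigma=\tau$, it takes item $3$, fills the knapsack, and falls short by $5$. No ties affect these selections. Hence both heuristics fail at a common capacity if and only if some subset of the $c_k$ sums to $\tau$. $\square$

## 4. Conclusion

The two questions raised in [6] have opposite answers. With ties resolved toward the lighter batch, optimality of the total-value heuristic at all capacities is characterized by the polynomially many inequalities (9). The reason is that the heuristic can remain optimal over a long range of capacities only if the competing items have a rigid structure. For the combination of the two heuristics, the corresponding question is coNP-complete.

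Theorem 6 is a complexity result and does not give a practical procedure. We have not tried to reduce its exponent, and $c_0$ depends on the implied constant in Iwaniec's theorem. A test of low degree, comparable to Pearson's for change-making, would be useful. It also remains to treat other tie-breaking rules, and heuristics that select the best combination of two items at each step.

## References

[1] M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco (1979).

[2] P.C. Gilmore and R.E. Gomory, "The theory and computation of knapsack functions", *Oper. Res.* **14**, 1045–1074 (1966).

[3] T.C. Hu and M.L. Lenard, "Optimality of a heuristic solution for a class of knapsack problems", *Oper. Res.* **24**, 193–196 (1976).

[4] H. Iwaniec, "On the problem of Jacobsthal", *Demonstratio Math.* **11**, 225–231 (1978).

[5] S.C. Iyer, "A complementary heuristic for the unbounded knapsack problem", Master's thesis, Victoria University of Technology (1997).

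[6] R. Kohli and R. Krishnamurti, "A total-value greedy heuristic for the integer knapsack problem", *Oper. Res. Lett.* **12**, 65–71 (1992).

[7] R. Kohli and R. Krishnamurti, "Joint performance of greedy heuristics for the integer knapsack problem", *Discrete Appl. Math.* **56**, 37–48 (1995).

[8] D. Kozen and S. Zaks, "Optimal bounds for the change-making problem", *Theoret. Comput. Sci.* **123**, 377–388 (1994).

[9] G.S. Lueker, "Two NP-complete problems in nonnegative integer programming", Report 178, Computer Science Laboratory, Princeton University (1975).

[10] M.J. Magazine, G.L. Nemhauser and L.E. Trotter, Jr., "When the greedy solution solves a class of knapsack problems", *Oper. Res.* **23**, 207–217 (1975).

[11] D. Pearson, "A polynomial-time algorithm for the change-making problem", *Oper. Res. Lett.* **33**, 231–234 (2005).

[12] B. Vizvári, "On the optimality of the greedy solutions of the general knapsack problems", *Optimization* **23**, 125–138 (1992).
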